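\documentclass[10pt]{article}

\usepackage{amsmath,amssymb,amsfonts}
\usepackage{a4wide}
\usepackage{theorem}
\usepackage{hyperref}

\theoremstyle{change}
\newtheorem{theorem}{Theorem:}[section]
\newtheorem{lemma}[theorem]{Lemma:}
\newtheorem{corollary}[theorem]{Corollary:}
{\theorembodyfont{\rmfamily}\newtheorem{remark}[theorem]{Remark:}}
\newenvironment{proof}{{\bf Proof:}}{\hspace*{\fill}$\Box$\medskip}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\SC}{\mathcal{S}}
\newcommand{\LC}{\mathcal{L}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\BC}{\mathcal{B}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\ep}{\varepsilon}
\newcommand{\rmD}{\mathrm{D}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\res}{\mathrm{res}}
\newcommand{\SO}{\mathrm{SO}}
\newcommand{\trn}{^{\top}}
\newcommand{\vd}{\vec{d}}
\DeclareMathOperator{\spec}{spec}
\DeclareMathOperator{\diag}{diag}
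\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rk}{rank}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{A Schur--Horn theorem for flows and the largest-eigenvalue bound on the data-rate limit for state estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The channel capacity needed to estimate the state of a nonlinear system can be bounded in terms of the generalized eigenvalues of the system with respect to a Riemannian metric. We ask which functions occur as such eigenvalues. For a $C^1$ vector field on a compact forward-invariant set $K\subset\R^n$ with finitely many equilibria, we determine all their uniform limits. The only constraints are that the averages majorize twice the Lyapunov exponents of every ergodic measure, and an explicit condition at each equilibrium. If, in addition, the eigenvalues with nonnegative real part at the equilibria have geometric multiplicity one, then all expansion can be concentrated in a single generalized eigenvalue, with arbitrarily small loss. In this generic case, and for $K$ equal to the closure of its interior, the infimum of the largest-eigenvalue bound of Hafstein and Kawan is the restoration entropy, whatever the number of unstable directions.
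\end{abstract}

\section{Introduction}

An observer that receives its measurements through a communication channel can follow an unstable system only if the capacity of the channel is large enough. If the estimation error is required to stay proportional to the initial error, the critical capacity is the restoration entropy $h_{\res}$ of Matveev and Pogromsky \cite{MP}. Consider an ODE $\dot x=f(x)$ on a compact forward-invariant set $K\subset\R^n$, and let $H$ be the supremum, over the ergodic measures on $K$, of the sum of the positive Lyapunov exponents. Then $h_{\res}=H/\ln2$, provided that $K$ is the closure of its interior.

To bound $H$ without solving the ODE, one chooses a Riemannian metric $P$ and computes the \emph{generalized eigenvalues} $\lambda^P_1(x)\ge\ldots\ge\lambda^P_n(x)$, the roots of
\begin{equation}\label{eq_gev}
  \det\bigl[\dot P(x)+P(x)\rmD f(x)+\rmD f(x)\trn P(x)-\lambda P(x)\bigr]=0.
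\end{equation}
The estimates of Pogromsky and Matveev \cite{PM} use all partial sums of these numbers. Hafstein and Kawan \cite{HK} obtained a numerical method by keeping only the largest one. If at most $m$ generalized eigenvalues are positive at any point, and $\dot V+m\lambda_1^P\le Q$ for a function $V$ and a number $Q\ge0$, then $2H\le Q$. This looks wasteful when there are several unstable directions, and good results are expected in \cite{HK} only in low dimensions.

The number $m$, however, depends on the metric. To find out how much is really lost, we therefore ask the following question. \emph{For a given flow, which functions $K\to\R^n$ can be produced as generalized eigenvalues by a choice of the metric?}

For a single complex matrix with given eigenvalues, the answer is classical. The eigenvalues of the Hermitian part majorize the real parts of the eigenvalues (Fan \cite{Fan}), and there is no other restriction \cite{AH,Mir}, as follows from the Schur--Horn theorem \cite{Hor}. For dynamical systems, the closest result we know is due to Bochi \cite[\S4]{Boc}, extending work with Navas \cite{BN}. It gives metrics in which the vectors of logarithmic singular values lie close to the permutation-invariant convex hull of the Lyapunov spectrum. Using the same technique, Kawan, Matveev and Pogromsky \cite{KMP} showed that the bound by the sum of \emph{all} positive generalized eigenvalues is sharp. Further variational formulas are given in \cite{Ani} for metrics on exterior powers and in \cite{Kaw} for a single invariant measure. These results minimize partial sums of the eigenvalues. They do not allow one to prescribe the individual eigenvalues, or to impose a nonconvex condition such as $\lambda_2^P<0$. Majorization also governs the flexibility results of \cite{BKR}, where the dynamics is varied instead of the metric.

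We answer the question, up to uniform approximation, whenever $K$ contains finitely many equilibria. A continuous function $\ell=(\ell_1\ge\ldots\ge\ell_n)$ is a uniform limit of functions $\lambda^P$ if and only if $\int\ell\,\rmd\nu$ majorizes twice the Lyapunov exponents of $\nu$ for every ergodic measure $\nu$, and an explicit condition involving the Jordan form holds at each equilibrium (Theorem \ref{thm_main}). An example shows that the finiteness assumption cannot be dropped.

Now suppose in addition that, at each equilibrium, the eigenvalues with nonnegative real part have geometric multiplicity one. Both assumptions hold for generic $f$. Then for every $\ep>0$ we obtain a polynomial metric with
\begin{equation}\label{eq_one}
  \lambda_1^P(x)<2H+\ep\quad\text{and}\quad\lambda_2^P(x)<0\qquad\text{for all }x\in K.
\end{equation}
Thus the bound of \cite{HK} is sharp in every dimension, already with $m=1$ and $V=0$. If unstable eigenvalues of higher geometric multiplicity are allowed, it need not be sharp, and we give a formula for its infimum (Theorem \ref{thm_value}).

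Section \ref{sec_prelim} collects notation and known facts. The main theorem is stated in Section \ref{sec_problem}, and the metrics are constructed in Section \ref{sec_constr}. Section \ref{sec_est} treats the bound of \cite{HK}, its discretization, and estimation over a scalar Gaussian channel. Section \ref{sec_lorenz} applies the main theorem to the Lorenz system, and Section \ref{sec_concl} lists some open questions.

\section{Preliminaries}\label{sec_prelim}

\paragraph{Notation.} Let $n\ge2$. The symmetric and the positive definite real $(n\times n)$ matrices form the sets $\SC_n$ and $\SC_n^+$, and $\preceq$ is the semidefinite order. We use $|\cdot|$ for the Euclidean and Frobenius norms and $\|\cdot\|$ for the spectral norm. Put $\fa:=\{u\in\R^n:u_1\ge\ldots\ge u_n\}$. For $U\in\SC_n$, the vector of eigenvalues is $\spec U\in\fa$. We have the standard inequalities
\begin{equation}\label{eq_trace}
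  \tr(UU')\le\langle\spec U,\spec U'\rangle,\qquad|\spec U-\spec U'|\le|U-U'|.
\end{equation}
Both become equalities if $U'$ is conjugated by a suitable element of $\SO(n)$.

Let $s_k(a):=a_1+\cdots+a_k$. For $a,a'\in\fa$, we say that $a'$ \emph{weakly majorizes} $a$ if $s_k(a)\le s_k(a')$ for all $k$, and that $a'$ \emph{majorizes} $a$ if also $s_n(a)=s_n(a')$. By summation by parts, majorization means that $\langle a,u\rangle\le\langle a',u\rangle$ for all $u\in\fa$. Weak majorization means the same for all $u\in\fa$ with $u_n\ge0$. Inequalities between vectors are componentwise.

\paragraph{Positive definite matrices.} The inner products $\langle U,U'\rangle_P=\tr(P^{-1}UP^{-1}U')$ make $\SC_n^+$ a complete simply connected manifold of nonpositive curvature, and the congruences $P\mapsto X\trn PX$ are isometries \cite[Ch.~6]{Bha}. The distance is $d=|\vd\,|$ and the geodesics are $s\mapsto P\#_sN$, where
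\begin{equation*}
  \vd(P,N):=\spec\log(P^{-1/2}NP^{-1/2}),\qquad P\#_sN:=P^{1/2}(P^{-1/2}NP^{-1/2})^sP^{1/2}.
\end{equation*}
The vector $\vd$ is also invariant under congruences. We need four known facts, in which $u\in\fa$ and $s\in[0,1]$.
\begin{enumerate}
\item[(G1)] The function $N\mapsto\frac12d(P,N)^2$ is $1$-strongly convex along geodesics, with gradient $-\exp_N^{-1}P$.
\item[(G2)] $|\vd(P,N)-\vd(P',N')|\le d(P,P')+d(N,N')$.
\item[(G3)] $\langle\vd(P\#_sN,P'\#_sN'),u\rangle\le(1-s)\langle\vd(P,P'),u\rangle+s\langle\vd(N,N'),u\rangle$.
\item[(G4)] $\langle\vd(p(0),p(T)),u\rangle\le\int_0^T\langle\spec(p^{-1/2}p'p^{-1/2}),u\rangle\,\rmd t$ for every $C^1$ curve $p$.
\end{enumerate}
Here (G1) expresses nonpositive curvature, and (G2) follows from \eqref{eq_trace} and $|\log N-\log N'|\le d(N,N')$. For $u=(1,0,\ldots,0)$, (G3) follows from the monotonicity and homogeneity of $\#_s$, and (G4) from Gronwall's inequality. Passing to exterior powers gives the corresponding inequalities for all $s_k$, with equality for $k=n$, and hence the general case.

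\paragraph{Lyapunov exponents and metrics.} Throughout, $f:\R^n\to\R^n$ is $C^1$, the set $K\ne\emptyset$ is compact and forward-invariant, and $Z:=\{z\in K:f(z)=0\}$. After changing $f$ far from $K$, we may assume that its flow $\phi_t$ is complete. Put
\begin{equation*}
  a(t,x):=\spec\log\bigl(\rmD\phi_t(x)\trn\rmD\phi_t(x)\bigr).
\end{equation*}
For an ergodic invariant probability measure $\nu$ on $K$, the vector $\chi(\nu)\in\fa$ of Lyapunov exponents is the $\nu$-almost sure limit of $a(t,x)/(2t)$.

We use the following theorem of Schreiber \cite{Sch}; see also \cite[App.~A]{Ani}. If $F_t(x)$ is continuous and subadditive, i.e.\ $F_{t+s}\le F_t+F_s\circ\phi_t$ on $K$, then
\begin{equation}\label{eq_sub}
  \lim_{t\to\infty}\frac1t\max_KF_t=\sup_{\nu\text{ ergodic}}\ \lim_{t\to\infty}\frac1t\int F_t\,\rmd\nu.
\end{equation}
The functions $\langle a(t,\cdot),u\rangle$ with $u\in\fa$ are subadditive. In particular,
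\begin{equation*}
  H:=\sup_{\nu\text{ ergodic}}\sum_{i=1}^n\max\{0,\chi_i(\nu)\}=\lim_{t\to\infty}\frac1{2t}\max_{x\in K}\sum_{i=1}^n\max\{0,a_i(t,x)\}.
\end{equation*}
If $K$ is the closure of its interior, then $h_{\res}(\phi;K)=H/\ln2$ by \cite{MP}; see \cite[\S3]{HK}.

A \emph{metric} is a $C^1$ map $P$ from a neighborhood of $K$ to $\SC_n^+$. We also need a larger class. A continuous function $W$ on $K$ is \emph{orbitally $C^1$} if there is a continuous function $\dot W$ on $K$ with $\frac{\rmd}{\rmd t}W(\phi_tx)=\dot W(\phi_tx)$ for all $x\in K$ and $t\ge0$. A \emph{weak metric} is an orbitally $C^1$ map $P:K\to\SC_n^+$. For such a map, put
\begin{equation*}
  \LC P:=\dot P+P\,\rmD f+\rmD f\trn P,\qquad S^P:=P^{-1/2}(\LC P)P^{-1/2},\qquad\lambda^P:=\spec S^P.
\end{equation*}
The entries of $\lambda^P(x)$ are the roots of \eqref{eq_gev}. The curve
\begin{equation}\label{eq_pull}
  p(t):=\rmD\phi_t(x)\trn P(\phi_tx)\rmD\phi_t(x)\quad\text{satisfies}\quad\spec(p^{-1/2}p'p^{-1/2})(t)=\lambda^P(\phi_tx).
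\end{equation}
By (G2), the difference $\vd(p(0),p(t))-a(t,x)$ is bounded. So (G4) and the ergodic theorem give the fact underlying the estimates of \cite{PM}:
\begin{equation}\label{eq_nec}
  \int\lambda^P\rmd\nu\ \text{ majorizes }\ 2\chi(\nu)\quad\text{for every ergodic }\nu.
\end{equation}

\begin{lemma}\label{lem_smooth}
For every weak metric $P$ there are metrics $P_j$ with polynomial entries such that $P_j\to P$ and $S^{P_j}\to S^P$ uniformly on $K$.
\end{lemma}

\begin{proof}
The average $\frac1\tau\int_0^\tau P\circ\phi_t\,\rmd t$ and its orbital derivative $(P\circ\phi_\tau-P)/\tau$ converge uniformly to $P$ and $\dot P$ as $\tau\downarrow0$. For fixed $\tau$, both depend continuously on $P$ in the uniform norm on $K$. We may therefore replace $P$ in these expressions by a nearby polynomial. The average is then $C^1$ on $\R^n$, and it can be approximated by polynomials in the $C^1$ norm on a ball containing $K$.
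\end{proof}

\section{The eigenvalue assignment problem}\label{sec_problem}

Besides \eqref{eq_nec}, there is a restriction at each equilibrium, because $\dot P$ vanishes there. For a real $(n\times n)$ matrix $A$, let $\Sigma(A)$ be the closure of
\begin{equation*}
  \bigl\{\spec\bigl(N^{-1/2}(NA+A\trn N)N^{-1/2}\bigr):N\in\SC_n^+\bigr\}=\bigl\{\spec(B+B\trn):B\text{ real and similar to }A\bigr\}.
\end{equation*}
The two sets agree by the polar decomposition. Clearly $\lambda^P(z)\in\Sigma(\rmD f(z))$ for every $z\in Z$.

To describe $\Sigma(A)$, consider for each eigenvalue $\zeta\in\mathbb{C}$ and each $k\ge1$ the number
\begin{equation*}
  \dim_{\mathbb{C}}\ker(A-\zeta)^k-\dim_{\mathbb{C}}\ker(A-\zeta)^{k-1}.
\end{equation*}
List the nonzero ones as $n_1,\ldots,n_r$, with corresponding eigenvalues $\zeta_1,\ldots,\zeta_r$. We call the pairs $(\zeta_j,n_j)$ the \emph{Weyr data} of $A$. The $n_j$ add up to $n$, and the geometric multiplicity of $\zeta$ is the largest $n_j$ with $\zeta_j=\zeta$. The next lemma is the triangularization argument of \cite{Fan,AH,Mir}, adapted to a real similarity class.

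\begin{lemma}\label{lem_lin}
$\Sigma(A)$ is the set of all $\spec S$, where $S\in\SC_n$ has the diagonal blocks $(2\re\zeta_j)I_{n_j}$, $j=1,\ldots,r$.
\end{lemma}

\begin{proof}
Assign a block of size $n_j$ to each real $\zeta_j$, and a block of size $2n_j$ to each conjugate pair with the same $k$. Order the blocks by eigenvalue and then by increasing $k$. Let $\BC$ consist of all real block upper triangular matrices whose diagonal blocks are $\zeta_jI$ in the first case, and $(\re\zeta_j)I+(\im\zeta_j)J$ for some $J$ with $J^2=-I$ in the second.

Every real matrix similar to $A$ is orthogonally similar to an element of $\BC$. To see this, use the invariant flag built from the kernels of the powers of the irreducible factors of the characteristic polynomial. Conversely, let $B\in\BC$. It has the characteristic polynomial of $A$, and the first $k$ blocks belonging to $\zeta$ show that $\rk(B-\zeta)^k\le\rk(A-\zeta)^k$. Any two real solutions of $J^2=-I$ are similar. Hence the affine space of elements of $\BC$ with the same diagonal blocks as $B$ contains a matrix similar to $A$. On an open dense subset of this space all the ranks are therefore equal to those of $A$, and the matrices in that subset are similar to $A$. Thus $\Sigma(A)$ is the closure of $\{\spec(B+B\trn):B\in\BC\}$.

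The off-diagonal blocks of $B+B\trn$ are arbitrary. The matrix $J+J\trn$ anticommutes with $J-J\trn$, which is invertible because its square $-2I-JJ\trn-J\trn J$ is negative definite. So the spectrum of $J+J\trn$ is symmetric about $0$. All such spectra occur, as one sees from direct sums of the matrices $\left(\begin{smallmatrix}0&t\\-1/t&0\end{smallmatrix}\right)$. By the singular value decomposition, they are also exactly the spectra of the symmetric matrices with two zero diagonal blocks of size $n_j$. An orthogonal change of basis within each block now identifies $\{\spec(B+B\trn):B\in\BC\}$ with the set in the statement. That set is closed, since $\spec$ is a proper map.
\end{proof}

Our main result says that there are no further restrictions.

\begin{theorem}\label{thm_main}
Assume that $Z$ is finite, and let $\ell:K\to\fa$ be continuous.
\begin{enumerate}
\item[(a)] The function $\ell$ is a uniform limit of functions $\lambda^P$, with metrics $P$, if and only if $\int\ell\,\rmd\nu$ majorizes $2\chi(\nu)$ for every ergodic $\nu$, and $\ell(z)\in\Sigma(\rmD f(z))$ for every $z\in Z$.
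\item[(b)] Metrics $P$ with $\lambda_i^P\le\ell_i+\ep$ on $K$ for all $i$ exist for every $\ep>0$ if and only if $\int\ell\,\rmd\nu$ weakly majorizes $2\chi(\nu)$ for every ergodic $\nu$, and for every $z\in Z$ some $\sigma_z\in\Sigma(\rmD f(z))$ satisfies $\sigma_z\le\ell(z)$. In this case, one can even achieve
\begin{equation}\label{eq_frame}
  S^P(x)\preceq R(x)\diag(\ell(x))R(x)\trn+\ep I\quad\text{on }K
\end{equation}
with a continuous map $R:K\to\SO(n)$.
\end{enumerate}
In both cases the metrics can be chosen polynomial.
\end{theorem}

The proof is completed in Section \ref{ssec_end}. We first comment on the role of the equilibria.

\begin{remark}\label{rem_simple}
Suppose that all eigenvalues of $\rmD f(z)$ have geometric multiplicity one. Then all $n_j$ equal $1$. By the Schur--Horn theorem \cite{Hor}, a real symmetric matrix with given spectrum and diagonal exists if and only if the spectrum majorizes the ordered diagonal. So $\Sigma(\rmD f(z))$ consists of the vectors that majorize $2\chi(\delta_z)$, where $\delta_z$ is the Dirac measure, and the condition at $z$ follows from the condition on measures. In case (b), one obtains $\sigma_z$ by lowering the last entry of $\ell(z)$.
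\end{remark}

\begin{remark}
Both parts of the theorem can fail for infinite $Z$. On $\R^3\times\R^3$, consider
\begin{equation*}
  \dot q=0,\qquad\dot y=y+q\times y-2\langle q,y\rangle q,\qquad K=\{|q|=1,\ y=0\}.
\end{equation*}
Every point of $K$ is an equilibrium with eigenvalues $1\pm\mathrm{i},0,0,0,-1$. By Lemma \ref{lem_lin}, the constant $\ell=(4,0,0,0,0,-2)$ satisfies the conditions in (a). Suppose that some metric has $\lambda_2^P<2$ on $K$. On the invariant plane $\{0\}\times q^\perp$, the form $\LC P$ has trace $4$ relative to $P$. Its smaller eigenvalue there is at most $\lambda_2^P$, by the min-max principle. The two eigenvalues are thus distinct, and the larger one defines a continuous tangent line field on the $2$-sphere. No such field exists.
\end{remark}

\section{Description of the construction}\label{sec_constr}

The construction has three stages. We first replace the set of matrices allowed for $S^P(x)$ by its convex hull, and solve this relaxed problem by a gradient flow in $\SC_n^+$ along the orbits. A small damping term plays the part of the vanishing discount in ergodic control. Next, we make the metric constant near the equilibria, using the geodesic convexity exploited in \cite{KHG}. Finally, we add a small, rapidly oscillating term that moves $S^P(x)$ from the convex hull to the allowed set. The last stage adapts the idea of convex integration \cite{Gro}.

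Fix a continuous $\ell:K\to\fa$ and a number $L\ge0$. On the compact path-connected space $G:=\SO(n)\times[0,L]^n$, define
\begin{equation*}
  M(x,g):=R\diag(\ell(x)-w)R\trn\qquad\text{for }g=(R,w).
\end{equation*}
Let $\CC(x)$ be the convex hull of $M(x,G)$. By \eqref{eq_trace}, its support function is
\begin{equation*}
  \max_{g\in G}\tr(M(x,g)U)=h(x,\spec U),\qquad h(x,u):=\langle\ell(x),u\rangle+L\sum_{i=1}^n\max\{0,-u_i\}.
\end{equation*}
Consequently, for $S\in\SC_n$,
\begin{equation}\label{eq_dist}
  \dist(S,\CC(x))=\max_{u\in\fa,\ |u|\le1}\bigl(\langle\spec S,u\rangle-h(x,u)\bigr).
\end{equation}
Let $b>0$ be an upper bound for $|M|$ on $K\times G$ and for $2|\rmD f|$ on $K$. Then $h(x,\cdot)$ is $b$-Lipschitz on $\fa$. We work with two assumptions.
\begin{enumerate}
\item[(A1)] $2\langle\chi(\nu),u\rangle\le\int h(x,u)\,\rmd\nu(x)$ for all ergodic $\nu$ and all $u\in\fa$.
\item[(A2)] $Z$ is finite, and for each $z\in Z$ there is $g_z\in G$ with $\spec M(z,g_z)\in\Sigma(\rmD f(z))$.
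\end{enumerate}

\subsection{The relaxed problem}

\begin{lemma}\label{lem_relax}
Under {\rm(A1)}, for every $\ep>0$ there is a weak metric $P$ with $\dist(S^P(x),\CC(x))<\ep$ on $K$.
\end{lemma}

\begin{proof}

{\bf Step 1: A convex potential.}
Let $\rmd g$ be the product of the Haar probability measure on $\SO(n)$ and the uniform distribution on $[0,L]^n$. Put
\begin{equation*}
  \Psi(x,U):=\ln\int_G\exp\bigl(\tr(M(x,g)U)\bigr)\,\rmd g,\qquad U\in\SC_n.
\end{equation*}
This function is smooth and convex in $U$, its $U$-derivatives are continuous in $(x,U)$, and it depends on $U$ only through $\spec U$. Its gradient is an average of the matrices $M(x,g)$, so
\begin{equation}\label{eq_gradin}
  \nabla_U\Psi(x,U)\in\CC(x).
\end{equation}
For every $\kappa>0$ there is a constant $c_\kappa$ with
\begin{equation}\label{eq_laplace}
  \Psi(x,U)\ge h(x,\spec U)-\kappa|U|-c_\kappa\qquad\text{for all }x,U.
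\end{equation}
Indeed, $M$ is uniformly continuous, so it suffices to integrate over a ball of small fixed radius around a maximizing $g$.

For $0<\eta\le1$ and $N\in\SC_n^+$, let
\begin{equation*}
  F(x,N):=\Psi(x,\log N)+\frac\eta2|\log N|^2.
\end{equation*}
By (G3), the vector $\spec\log(N\#_sN')$ is majorized by $(1-s)\spec\log N+s\spec\log N'$. Symmetric convex functions on $\R^n$ are monotone under majorization, so $\Psi(x,\log N)$ is geodesically convex in $N$. By (G1), $F(x,\cdot)$ is $\eta$-strongly convex. Since $\Psi$ is invariant under conjugation, $\nabla_U\Psi(x,U)$ commutes with $U$. The Riemannian gradient of $F(x,\cdot)$ is therefore
\begin{equation}\label{eq_grad}
  \nabla F(x,N)=N^{1/2}\bigl(\nabla_U\Psi(x,\log N)+\eta\log N\bigr)N^{1/2}.
\end{equation}

{\bf Step 2: A solution of $\LC P=\nabla F(x,P)$.}
Fix $x\in K$, write $X_t:=\rmD\phi_t(x)$, and consider the ODE
\begin{equation}\label{eq_ode}
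  N'+N\,\rmD f(\phi_tx)+\rmD f(\phi_tx)\trn N=\nabla F(\phi_tx,N).
\end{equation}
In the variable $p:=X_t\trn NX_t$ it becomes
\begin{equation*}
  p'=\nabla F_t(p),\qquad F_t(p):=F(\phi_tx,X_t^{-\top}pX_t^{-1}).
\end{equation*}
The curve $e(t):=X_t\trn X_t$ has speed at most $b$. Let $r(t):=d(e(t),p(t))=|\log N(t)|$. By (G1), \eqref{eq_gradin} and \eqref{eq_grad}, we have $r'\ge\eta r-2b$ wherever $r>0$. Hence the region $r\le2b/\eta$ is invariant in backward time. The solution $N_\tau^x$ of \eqref{eq_ode} with $N_\tau^x(\tau)=I$ thus exists on $[0,\tau]$ and stays in this region.

By strong convexity, any two solutions satisfy $d(p(0),\tilde p(0))\le\rme^{-\eta t}d(p(t),\tilde p(t))$. Therefore
\begin{equation*}
  d(N_\tau^x(0),N_{\tau'}^x(0))\le\frac{2b}\eta\rme^{-\eta\tau}\qquad\text{for }\tau'\ge\tau.
\end{equation*}
So $P(x):=\lim_{\tau\to\infty}N_\tau^x(0)$ exists, and it is a uniform limit of continuous functions on $K$. Because $N_\tau^x(t)=N_{\tau-t}^{\phi_tx}(0)$, the function $t\mapsto P(\phi_tx)$ solves \eqref{eq_ode}. Hence $P$ is a weak metric with
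\begin{equation}\label{eq_SP}
  S^P(x)=\nabla_U\Psi(x,\log P(x))+\eta\log P(x),\qquad\eta|\log P(x)|\le2b.
\end{equation}
In view of \eqref{eq_gradin}, it remains to show that $\eta\max_K|\log P|\to0$ as $\eta\downarrow0$.

{\bf Step 3: The damping term tends to zero.}
Fix $\kappa>0$. There is $T>0$ with
\begin{equation}\label{eq_window}
  \langle a(T,y),u\rangle\le\int_0^Th(\phi_ty,u)\,\rmd t+\kappa T|u|\qquad\text{for all }y\in K,\ u\in\fa.
\end{equation}
For a single unit vector $u$, this holds for all large $T$, even with $\kappa/2$ in place of $\kappa$, by (A1) and \eqref{eq_sub}. The inner product and the integral are positively homogeneous and $bT$-Lipschitz in $u$. So it suffices to consider finitely many unit vectors.

Below, $O(1)$ denotes quantities with bounds that may depend on $\kappa$ and $T$, but not on $\eta$. Let $x$ maximize $|\log P|$ on $K$, put $u:=\spec\log P(x)$, and let $p$ be the curve \eqref{eq_pull}. Its speed is at most $3b$, by \eqref{eq_SP}. For $0\le t\le T$, property (G2) gives
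\begin{equation*}
  \vd(e(t),p(t))=u+O(1),\qquad\vd(I,p(t))=u+O(1).
\end{equation*}
Also $F_t(I)=O(1)$, since $d(e(t),I)\le bT$. Using (G1), the convexity of $F_t$, the bound \eqref{eq_laplace} and $\eta|u|\le2b$, we find
\begin{align}
  \frac{\rmd}{\rmd t}\frac12d(I,p)^2&=-\langle\nabla F_t(p),\exp_p^{-1}I\rangle_p\ge F_t(p)-F_t(I)\nonumber\\
  &\ge h(\phi_tx,u)-\kappa|u|+\frac\eta2|u|^2-O(1).\label{eq_gain}
\end{align}
On the other hand, by the choice of $x$, the convexity of $\frac12d(p(T),\cdot)^2$ and \eqref{eq_trace},
\begin{align}
  \frac12d(I,p(0))^2&\ge\frac12|\log P(\phi_Tx)|^2=\frac12d(p(T),e(T))^2\nonumber\\
  &\ge\frac12d(p(T),I)^2-\tr\bigl(\log p(T)\log e(T)\bigr)\nonumber\\
  &\ge\frac12d(I,p(T))^2-\langle u,a(T,x)\rangle-O(1).\label{eq_loss}
\end{align}
Integrate \eqref{eq_gain} over $[0,T]$ and combine it with \eqref{eq_loss} and \eqref{eq_window}. This yields $\frac12\eta T|u|^2\le2\kappa T|u|+O(1)$, that is,
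\begin{equation*}
  (\eta|u|)^2\le4\kappa\,\eta|u|+\eta\,O(1).
\end{equation*}
Hence $\limsup_{\eta\downarrow0}\eta\max_K|\log P|\le4\kappa$. Since $\kappa$ was arbitrary, the lemma follows.
\end{proof}

\subsection{Modification near the equilibria}

\begin{lemma}\label{lem_glue}
Under {\rm(A1)} and {\rm(A2)}, for every $\ep>0$ there are a weak metric $P$ and points $g_z\in G$, $z\in Z$, such that $\dist(S^P(x),\CC(x))<2\ep$ on $K$, and $|S^P(x)-M(x,g_z)|<\ep$ for all $x\in K$ near $z$.
\end{lemma}

\begin{proof}
Let $P_0$ be given by Lemma \ref{lem_relax}. For $z\in Z$, assumption (A2) provides a constant metric $N_z$ with $|\lambda^{N_z}(z)-\spec M(z,g_z)|<\ep$. After changing the $\SO(n)$-component of $g_z$, we have
\begin{equation}\label{eq_local}
  |S^{N_z}(x)-M(x,g_z)|<\ep
\end{equation}
at $x=z$, and hence for all $x\in K$ with $|x-z|\le r$, if $r$ is small. We take these balls to be disjoint.

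Let $\beta:\R\to[0,1]$ be smooth, with $\beta=0$ on $(-\infty,1]$ and $\beta=1$ on $[2,\infty)$. For $\delta>0$, put on the ball around $z$
\begin{equation*}
  s(x):=\beta\Bigl(\delta\ln\frac r{|x-z|}\Bigr),\quad s(z):=1,\qquad P(x):=P_0(x)\#_{s(x)}N_z.
\end{equation*}
Outside the balls, put $P:=P_0$. Then $P$ is a weak metric that equals $N_z$ near $z$. Since $|f(x)|\le\mathrm{const}\cdot|x-z|$, we have $\dot s=O(\delta)$ uniformly. By the chain rule, $S^P(x)$ differs by $O(\delta)$ from the value at $x$ of $S^{P_0\#_sN_z}$, where $s$ is frozen at $s(x)$.

For constant $s$, apply (G3) to the values at times $0$ and $t$ of the curves \eqref{eq_pull} belonging to $P_0$ and $N_z$. Dividing by $t$ and letting $t\downarrow0$ gives
\begin{equation*}
  \langle\lambda^{P_0\#_sN_z},u\rangle\le(1-s)\langle\lambda^{P_0},u\rangle+s\langle\lambda^{N_z},u\rangle\qquad\text{for all }u\in\fa.
\end{equation*}
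By \eqref{eq_dist} and \eqref{eq_local}, the distance from $S^{P_0\#_sN_z}(x)$ to $\CC(x)$ is less than $\ep$ on the ball. It remains to choose $\delta$ small.
\end{proof}

\subsection{Fast oscillations}

The next lemma supplies a phase function that oscillates rapidly along all orbits away from $Z$. It does not require a cross-section or any assumption on the recurrence of the flow.

\begin{lemma}\label{lem_osc}
Let $\Phi:K\times\R/\Z\to\SC_n$ be continuous. Assume that $\int_0^1\Phi(x,\theta)\,\rmd\theta=0$ for all $x$, and that $\Phi(x,\cdot)=0$ for all $x$ near $Z$. Then for every $\delta>0$ there are a continuous $\vartheta:K\to\R/\Z$ and an orbitally $C^1$ function $W:K\to\SC_n$ with
\begin{equation*}
  |W(x)|<\delta\quad\text{and}\quad|\dot W(x)-\Phi(x,\vartheta(x))|<\delta\qquad\text{on }K.
\end{equation*}
\end{lemma}

\begin{proof}
Let $\psi(y):=\sum_{j=1}^n2^j\cos y_j$. For $y\in\R^n$ and $v\ne0$, the analytic function $s\mapsto\psi(y+sv)$ is not constant. Indeed, the terms with maximal $|v_j|$ cannot cancel, because the largest of their amplitudes exceeds the sum of the others. So this function has finitely many critical points in $[0,1]$. We claim that
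\begin{equation}\label{eq_RL}
  I_\omega(x,y):=\int_0^1\Phi\bigl(x,\omega\psi(y+sf(x))\bigr)\,\rmd s\longrightarrow0\quad\text{as }\omega\to\infty,
\end{equation}
uniformly in $x\in K$ and $y\in\R^n$.

Only $x$ in a compact set $K_0\subset K\setminus Z$ need to be considered. By Fej\'er's theorem, it suffices to prove the claim on $K_0$ with $\Phi(x,\theta)$ replaced by $\rme^{2\pi\mathrm{i}k\theta}$, $k\in\Z\setminus\{0\}$. Given $(x_0,y_0)$, remove from $[0,1]$ finitely many open intervals of arbitrarily small total length around the critical points. On the remaining intervals, the derivative of $\psi(y+sf(x))$ is bounded away from zero for all $(x,y)$ near $(x_0,y_0)$. Integration by parts bounds their contribution by $O(1/\omega)$. The compactness of $K_0\times(\R/2\pi\Z)^n$ gives \eqref{eq_RL}.

Fix $\omega$ with $|I_\omega|<\delta/2$ everywhere. For $\tau>0$, define
\begin{equation*}
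  \vartheta(x):=\omega\psi(x/\tau),\qquad\Phi_\tau(x):=\Phi(x,\vartheta(x)),\qquad W(x):=-\int_0^\tau\Bigl(1-\frac t\tau\Bigr)\Phi_\tau(\phi_tx)\,\rmd t.
\end{equation*}
Then $|W|\le\tau\max|\Phi|$, and $W$ is orbitally $C^1$ with
\begin{equation*}
  \dot W(x)=\Phi_\tau(x)-\int_0^1\Phi_\tau(\phi_{\tau s}x)\,\rmd s.
\end{equation*}
We have $\phi_{\tau s}(x)/\tau=x/\tau+sf(x)+O(\tau)$, and $\psi$ and $\Phi$ are uniformly continuous. So the last integral differs from $I_\omega(x,x/\tau)$ by a term that tends to zero uniformly as $\tau\downarrow0$. Any sufficiently small $\tau$ will do.
\end{proof}

\subsection{Completion of the proof}\label{ssec_end}

\begin{theorem}\label{thm_constr}
Under {\rm(A1)} and {\rm(A2)}, for every $\ep>0$ there are a polynomial metric $P$ and a continuous map $g:K\to G$ with $|S^P(x)-M(x,g(x))|<5\ep$ on $K$.
\end{theorem}

\begin{proof}
Let $P_1$ and $g_z$ be given by Lemma \ref{lem_glue}. Each point of $K$ has a neighborhood on which $S^{P_1}$ is within $2\ep$ of a fixed convex combination of functions $M(\cdot,g)$. At $z\in Z$ we use $M(\cdot,g_z)$ alone. We choose the neighborhoods so that $z$ lies in the closure of none but its own. A partition of unity yields points $g_1,\ldots,g_k\in G$ and continuous weights $q_j\ge0$ with sum $1$ such that
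\begin{equation*}
  \Bigl|S^{P_1}(x)-\sum_{j=1}^kq_j(x)M(x,g_j)\Bigr|<2\ep\quad\text{on }K.
\end{equation*}
Near $z\in Z$, the whole weight is carried by one index $j$, for which $g_j=g_z$.

Choose a path $\Gamma:[0,1]\to G$ and parameters $t_j$ with $\Gamma(t_j)=g_j$. Let $\xi_x:\R/\Z\to[0,1]$ be the step function with values $t_1,\ldots,t_k$ on consecutive arcs of lengths $q_1(x),\ldots,q_k(x)$, starting at $0$. For small $\alpha>0$, put
\begin{equation*}
  \gamma(x,\theta):=\Gamma\Bigl(\frac1\alpha\int_\theta^{\theta+\alpha}\xi_x(\theta')\,\rmd\theta'\Bigr),\qquad\bar M(x):=\int_0^1M(x,\gamma(x,\theta))\,\rmd\theta.
\end{equation*}
The map $\gamma$ is continuous, because $\xi_x$ depends continuously on $x$ in $L^1$. It equals $g_z$ for $x$ near $z$. Moreover, $\gamma(x,\cdot)=\Gamma\circ\xi_x$ outside a set of measure at most $k\alpha$. Thus $|S^{P_1}-\bar M|<3\ep$ if $2bk\alpha<\ep$.

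Apply Lemma \ref{lem_osc} to
\begin{equation*}
  \Phi(x,\theta):=P_1(x)^{1/2}\bigl(M(x,\gamma(x,\theta))-\bar M(x)\bigr)P_1(x)^{1/2},
\end{equation*}
and put $g(x):=\gamma(x,\vartheta(x))$. For small $\delta$, the function $P_2:=P_1+W$ is a weak metric, and
\begin{equation*}
  \LC P_2=P_1^{1/2}\bigl(M(x,g(x))+S^{P_1}-\bar M\bigr)P_1^{1/2}+O(\delta).
\end{equation*}
The first term is bounded independently of $\delta$, and $|P_2-P_1|<\delta$. Hence $|S^{P_2}(x)-M(x,g(x))|<4\ep$ for small $\delta$. Lemma \ref{lem_smooth} finishes the proof.
\end{proof}

{\bf Proof of Theorem \ref{thm_main}:}
The conditions in (a) are necessary by \eqref{eq_nec} and because $\Sigma(\rmD f(z))$ is closed. In (b), weak majorization follows from \eqref{eq_nec} as $\ep\downarrow0$. The vectors $\lambda^P(z)$ are bounded above and have the fixed sum $2\tr\rmD f(z)$. So they accumulate at some $\sigma_z\in\Sigma(\rmD f(z))$ with $\sigma_z\le\ell(z)$.

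For sufficiency in (a), take $L=0$. The hypotheses then give (A1) and (A2), and $\spec M(x,g)=\ell(x)$ for all $g$. Apply Theorem \ref{thm_constr} and \eqref{eq_trace}.

For (b), choose $L\ge\max_K|\ell|+2\max_K|\rmD f|$ so large that $\ell(z)-\sigma_z\in[0,L]^n$ for all $z\in Z$. Then (A2) holds. Write $u\in\fa$ as the difference $u^+-u^-$ of its positive and negative parts, and let $v:=2\chi(\nu)-\int\ell\,\rmd\nu$. Weak majorization gives $\langle v,u^+\rangle\le0$, and the choice of $L$ gives $-\langle v,u^-\rangle\le L\sum_iu_i^-$. This proves (A1). Since $M(x,(R,w))\preceq R\diag(\ell(x))R\trn$, Theorem \ref{thm_constr} yields \eqref{eq_frame}, which implies $\lambda_i^P\le\ell_i+\ep$.\hspace*{\fill}$\Box$

\section{Consequences for state estimation}\label{sec_est}

\subsection{The value of the largest-eigenvalue bound}

For $1\le m\le n$, let $Q_m$ be the infimum of all $Q\ge0$ with the following property: there are a metric $P$ with at most $m$ positive generalized eigenvalues at each point of $K$, and a $C^1$ function $V$, such that $\dot V+m\lambda_1^P\le Q$ on $K$. Thus $Q_m/(2\ln2)$ is the infimum of the entropy bounds of the type used in \cite{HK}, with their parameter $\widetilde m$ equal to $m$. We assume:
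\begin{enumerate}
\item[(E)] $Z$ is finite, and at each $z\in Z$ the eigenvalues of $\rmD f(z)$ on the imaginary axis, if any, have geometric multiplicity one.
\end{enumerate}
Let $m_0$ be the largest geometric multiplicity of an eigenvalue with positive real part at a point of $Z$, and $m_0:=1$ if there is no such eigenvalue. Put $\chi^*:=\sup_\nu\chi_1(\nu)$. For $m\ge m_0$, define
\begin{equation*}
  \rho_m:=\max_{z\in Z}\ \min_{(\Pi_j)}\ \Bigl\|\sum_{j:\ \re\zeta_j>0}(\re\zeta_j)\,\Pi_j\Bigr\|.
\end{equation*}
Here $(\zeta_j,n_j)$ are the Weyr data of $\rmD f(z)$, and $\Pi_j$ ranges over the orthogonal projections of rank $n_j$ in $\R^m$. Empty sums and maxima are $0$.

\begin{theorem}\label{thm_value}
Assume {\rm(E)}. Then $Q_m=\infty$ for $m<m_0$, and
\begin{equation}\label{eq_Qm}
  Q_m=2\max\{H,\ m\chi^*,\ m\rho_m\}\qquad\text{for }m_0\le m\le n.
\end{equation}
In the latter case, for every $Q>Q_m$ there is a polynomial metric with $m\lambda_1^P<Q$ and $\lambda_i^P<0$ for all $i>m$, everywhere on $K$.
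\end{theorem}

\begin{proof}

{\bf Step 1: Lower bound.}
Let $P,V,Q$ be as in the definition of $Q_m$, and let $\nu$ be ergodic. Since $\int\dot V\rmd\nu=0$, we have $\int\lambda_1^P\rmd\nu\le Q/m$. Hence $\int s_k(\lambda^P)\,\rmd\nu\le kQ/m\le Q$ for $k\le m$. For $k>m$ we have $s_k(\lambda^P)\le s_m(\lambda^P)$. By \eqref{eq_nec}, it follows that $Q\ge2m\chi^*$ and $Q\ge2H$.

Let $z\in Z$. By Lemma \ref{lem_lin}, $\lambda^P(z)=\spec S$ for some $S$ with diagonal blocks $(2\re\zeta_j)I_{n_j}$. The positive part of $S$ has rank at most $m$, so it equals $Y\trn Y$ for an $(m\times n)$ matrix $Y$. The column blocks $Y_j$ of $Y$ satisfy $Y_j\trn Y_j\succeq(2\re\zeta_j)I_{n_j}$. If $\re\zeta_j>0$, this forces $n_j\le m$ and $Y_jY_j\trn\succeq(2\re\zeta_j)\Pi_j$, where $\Pi_j$ projects onto the range of $Y_j$. Thus $m\ge m_0$. Since $\dot V(z)=0$,
\begin{equation*}
  Q/m\ge\max\{0,\lambda_1^P(z)\}=\Bigl\|\sum_jY_jY_j\trn\Bigr\|\ge2\Bigl\|\sum_{\re\zeta_j>0}(\re\zeta_j)\Pi_j\Bigr\|.
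\end{equation*}
This gives $Q\ge2m\rho_m$.

{\bf Step 2: Upper bound.}
Choose $\mu$ such that $m\mu$ exceeds the right-hand side of \eqref{eq_Qm}. For small $\delta>0$, consider the constant function
\begin{equation}\label{eq_ell}
  \ell:=(\mu,\ldots,\mu,-\delta,\ldots,-\delta)\qquad\text{with $m$ entries equal to $\mu$}.
\end{equation}
It weakly majorizes every $2\chi(\nu)$, because $\mu>2\chi^*$ and $m\mu-n\delta>2H$.

Given $z\in Z$, take minimizing projections $\Pi_j$. For each $j$ with $\re\zeta_j=0$ we have $n_j=1$ by (E), and we let $\Pi_j$ be any orthogonal projection of rank one. For $\re\zeta_j\ge0$, let $Y_j$ be $(2\re\zeta_j+\delta)^{1/2}$ times an isometry from $\R^{n_j}$ onto the range of $\Pi_j$. Let $Y$ have these column blocks, and put
\begin{equation*}
  S:=(Y\trn Y-\delta I)\oplus\bigoplus_{\re\zeta_j<0}(2\re\zeta_j)I_{n_j}.
\end{equation*}
By Lemma \ref{lem_lin}, $\spec S\in\Sigma(\rmD f(z))$. We have $\rk Y\le m$ and $\|YY\trn\|\le2\rho_m+n\delta$, so $\spec S\le\ell$ for small $\delta$. Theorem \ref{thm_main}(b) with $\ep=\delta/2$ gives a polynomial metric with $\lambda_1^P\le\mu+\delta/2$ and $\lambda_i^P\le-\delta/2$ for $i>m$. Since $\delta$ can be arbitrarily small and $m\mu$ arbitrarily close to the right-hand side of \eqref{eq_Qm}, the theorem follows.
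\end{proof}

\begin{corollary}\label{cor_one}
If $Z$ is finite, the following are equivalent.
\begin{enumerate}
\item[(i)] At each $z\in Z$, the eigenvalues of $\rmD f(z)$ with nonnegative real part have geometric multiplicity one.
\item[(ii)] Some metric satisfies $\lambda_2^P<0$ on $K$.
\item[(iii)] For every $\ep>0$, some polynomial metric satisfies \eqref{eq_one}.
\end{enumerate}
If these conditions hold and $K$ is the closure of its interior, then $h_{\res}(\phi;K)=Q_1/(2\ln2)$.
\end{corollary}

\begin{proof}
Condition (i) gives (E) and $m_0=1$. We have $\chi^*\le H$, and the Dirac measures at the equilibria show that $\rho_1\le H$. So Theorem \ref{thm_value} yields $Q_1=2H$ and (iii). Clearly (iii) implies (ii). If (i) fails at $z$, then every matrix $S$ in Lemma \ref{lem_lin} has a positive semidefinite diagonal block of size at least two. Hence $\lambda_2^P(z)\ge0$ for every metric.
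\end{proof}

\begin{remark}\label{rem_cubic}
Consider $\dot x_i=c_i(x_i-x_i^3)$ on $K=[-1,1]^n$ with $c_i>0$. Every orbit converges to a hyperbolic equilibrium, and $H=\sum_ic_i$.

For $c=(1,1,10)$, we get $Q_1=\infty$, $Q_2=44$ and $Q_3=60$, whereas $2H=24$. So the bound need not be sharp when (i) fails.

For $c=(2,3)$, we get $Q_1=2H=10$ and $Q_2=12$. The infimum of $\max_K\lambda_1^P$ over all metrics is $6$, but $\lambda_1^P(0)<10$ forces $\lambda_2^P(0)>0$. Thus minimizing the largest eigenvalue first, as proposed in \cite{HK}, can exclude all metrics that give a nearly sharp bound.
\end{remark}

\subsection{Feasible solutions of the discretized problems}

We recall the first optimization problem of \cite[\S4]{HK}, for $f\in C^3$. The metric $P$ is affine on each simplex of a triangulation. Let $h_\iota$ be the diameter of the simplex with index $\iota$, and let $X_\iota$ be its shape matrix, whose rows are the edge vectors at one vertex. Let $B_\iota$ and $B_{3,\iota}$ bound the second and third derivatives of $f$ on the simplex. For given $\epsilon_0>0$ and $\mu\ge0$, the constraints are $\|\nabla P_{ij}\|_1\le D_\iota$ and, at each vertex of the simplex,
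\begin{equation}\label{eq_LMI}
  \epsilon_0I\preceq P\preceq C_\iota I,\qquad\LC P-\mu P+h_\iota^2n^2\bigl[(1+4\sqrt n)B_\iota D_\iota+2nB_{3,\iota}C_\iota\bigr]I\preceq0.
\end{equation}
The second problem takes such a $P$ and a bound $\widetilde m$ on its number of positive generalized eigenvalues. It minimizes $Q$ over piecewise affine functions $V$ and $\mu(\cdot)$. On the same triangulation, with $V=0$ and $\mu(\cdot)\equiv\mu$, its constraints reduce to the last inequality in \eqref{eq_LMI} and $\widetilde m\mu\le Q$.

\begin{theorem}\label{thm_cpa}
Assume {\rm(E)} and $f\in C^3$, and let $m_0\le m\le n$ and $Q>Q_m$. Then $K$ has a compact neighborhood $U$ with the following property. For every $\Theta>0$ there is $h_0>0$ such that, on each triangulation in $U$ that covers $K$ and satisfies
\begin{equation*}
  h_\iota\le h_0,\qquad\max\{h_\iota\|X_\iota^{-1}\|,\ B_\iota,\ B_{3,\iota}\}\le\Theta\qquad\text{for all }\iota,
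\end{equation*}
the two problems have feasible solutions with $\mu=Q/m$, $\widetilde m=m$ and objective value $Q$.
\end{theorem}

\begin{proof}
Take $P$ from Theorem \ref{thm_value}. It is positive definite and satisfies the strict inequalities of that theorem on a compact neighborhood $U$ of $K$. Multiply it by a constant so that $P\succeq\epsilon_0I$ on $U$. By Taylor's formula, its piecewise affine interpolant differs from $P$ by $O(h_0^2)$, and the gradients differ by $O(\Theta h_0)$. So $C_\iota$ and $D_\iota$ can be chosen bounded, and the error term in \eqref{eq_LMI} is $O(h_0^2)$. For small $h_0$, the interpolant therefore satisfies \eqref{eq_LMI} and has at most $m$ positive generalized eigenvalues at every point of every simplex. In the second problem, take $V=0$ and $\mu(\cdot)\equiv Q/m$.
\end{proof}

\subsection{A scalar Gaussian channel}

The metrics in \eqref{eq_one} also lead to observers. Let $c,k:K\to\R^n$ be continuous. Suppose that the encoder knows the estimate $\hat x$ through feedback and sends the single number $c(\hat x)\trn(x-\hat x)$ over a channel with additive white noise of unit intensity. The observer adds $k(\hat x)$ times the channel output to $f(\hat x)$. We consider only the linearization of the error equation along an orbit $\phi_tx$, $x\in K$. Its covariance $Y(t)$ solves
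\begin{equation}\label{eq_cov}
  Y'=A_cY+YA_c\trn+kk\trn,\qquad A_c:=\rmD f-kc\trn,\qquad Y(0)=I,
\end{equation}
with coefficients evaluated at $\phi_tx$. Call $(c,k)$ \emph{admissible} if $Y$ is bounded on $[0,\infty)$ for each $x$. The transmitted power is
\begin{equation*}
  \mathcal{P}(c,k):=\sup_{x\in K}\limsup_{T\to\infty}\frac1T\int_0^Tc\trn Yc\,\rmd t.
\end{equation*}

\begin{theorem}\label{thm_snr}
Every admissible pair has $\mathcal{P}(c,k)\ge2H$. If $Z$ is finite and condition {\rm(i)} of Corollary \ref{cor_one} holds, then the infimum of $\mathcal{P}$ over the admissible pairs equals $2H$.
\end{theorem}

\begin{proof}
By \eqref{eq_cov}, the matrix $N:=Y^{-1}$ satisfies
\begin{equation*}
  N'+N\,\rmD f+\rmD f\trn N=cc\trn-(c-Nk)(c-Nk)\trn\preceq cc\trn.
\end{equation*}
Apply (G4) to $p(t):=\rmD\phi_t(x)\trn N(t)\rmD\phi_t(x)$. If $Y\preceq CI$, we obtain
\begin{equation*}
  s_j(a(T,x))-j\ln C\le s_j(\spec\log p(T))\le\int_0^Tc\trn Yc\,\rmd t\qquad\text{for }j=1,\ldots,n.
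\end{equation*}
Taking $x$ typical for an ergodic measure gives the lower bound.

Conversely, let $\mu>2H$, and use \eqref{eq_ell} with $m=1$. Apply \eqref{eq_frame} with $\ep=\delta/2$, let $v(x)$ be the first column of $R(x)$, and put $c:=(\mu+\delta)^{1/2}P^{1/2}v$ and $k:=P^{-1}c$. Then $c\trn P^{-1}c=\mu+\delta$ and $\LC P\preceq cc\trn-\frac\delta2P$. Hence
\begin{equation*}
  \dot P+PA_c+A_c\trn P\preceq-cc\trn-\tfrac\delta2P.
\end{equation*}
So the linear system with matrix $A_c$ is exponentially stable, and $Y_*(t):=P(\phi_tx)^{-1}$ satisfies $Y_*'\succeq A_cY_*+Y_*A_c\trn+kk\trn$. Variation of constants gives $Y(t)\preceq Y_*(t)+o(1)I$. Thus $(c,k)$ is admissible, and $\mathcal{P}(c,k)\le\mu+\delta$.
\end{proof}

At power $\mathcal{P}$, this channel has a capacity of $\mathcal{P}/(2\ln2)$ bits per unit time. The threshold is therefore again $H/\ln2$. For linear time-invariant plants, the corresponding limit on the signal-to-noise ratio for stabilization is due to Braslavsky, Middleton and Freudenberg \cite{BMF}.

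\section{An example: the Lorenz system}\label{sec_lorenz}

Let $K$ be a compact forward-invariant set containing the global attractor of
\begin{equation*}
  \dot x=10(y-x),\qquad\dot y=28x-y-xz,\qquad\dot z=xy-\tfrac83z.
\end{equation*}
The eigenvalues at the origin are
\begin{equation*}
  \zeta=\Bigl(\frac{-11+\sqrt{1201}}2,\ -\frac83,\ \frac{-11-\sqrt{1201}}2\Bigr)\approx(11.83,\,-2.67,\,-22.83).
\end{equation*}
At the other two equilibria, the characteristic polynomial $t^3+\frac{41}3t^2+\frac{304}3t+1440$ has positive derivative on $\R$, so its roots are simple as well.

We use two published results. First, $H=\zeta_1$ \cite{PM,MP}, so $\chi_1(\nu)\le\zeta_1$ for every ergodic $\nu$.\footnote{In particular, every valid $Q$ is at least $2\zeta_1\approx23.655$. The smaller values listed in \cite[Table~1]{HK} are incompatible with this known value. We do not use those computations.} Second, the Lyapunov dimension of the global attractor equals $2+s$, where $s=(\zeta_1+\zeta_2)/|\zeta_3|\in(0,1)$ \cite{LKKK}. This implies
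\begin{equation*}
  \chi_1(\nu)+\chi_2(\nu)+s\chi_3(\nu)\le0=\zeta_1+\zeta_2+s\zeta_3.
\end{equation*}
The divergence is constant, so the entries of $\chi(\nu)$ and $\zeta$ have the same sum. It follows that $\chi_3(\nu)\ge\zeta_3$. Hence $\zeta$ majorizes every $\chi(\nu)$, and Theorem \ref{thm_main}(a) with Remark \ref{rem_simple} gives the following result.

\begin{corollary}
For the Lorenz system with the above parameters, a constant $\ell\in\fa$ is a uniform limit on $K$ of generalized eigenvalues of polynomial metrics if and only if
\begin{equation*}
  \ell_1\ge-11+\sqrt{1201},\qquad\ell_3\le-11-\sqrt{1201},\qquad\ell_1+\ell_2+\ell_3=-\tfrac{82}3.
\end{equation*}
\end{corollary}

The choice $\ell=2\zeta$ gives metrics in which the three instantaneous stretching rates, at every point of $K$, are arbitrarily close to the eigenvalues at the origin.

\section{Concluding remarks}\label{sec_concl}

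For flows with finitely many equilibria, the invariant measures and the linearizations at the equilibria determine which functions can be approximated by generalized eigenvalues. For generic flows, it follows that the largest eigenvalue alone gives a bound on $H$ with no loss, provided that the metric is chosen for this purpose.

Theorem \ref{thm_cpa} is an existence statement. The bound on the number of positive eigenvalues is not a convex constraint, and we do not claim that a semidefinite solver finds the metrics in question. Remark \ref{rem_cubic} shows that a different first step is needed in general. Our metrics may also oscillate rapidly, and the proof gives no useful estimate of their degree or of the mesh size.

We leave open when the functions in Theorem \ref{thm_main}(a) are attained exactly, and which topological obstructions occur for infinite sets of equilibria. It would also be useful to extend Theorem \ref{thm_snr} from the linearized to the nonlinear error equation.

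\end{document}
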